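# What the extension of RPNI to ω-automata learns, and when it stops

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm Sprout (Bohn, Löding 2021) builds a deterministic ω-automaton from examples by greedily inserting transitions. It learns some regular ω-languages but not all, and it is cut off by a threshold because the insertion process may run forever. We ask whether these two kinds of failure can be predicted. Without the threshold, termination is undecidable, even over a fixed alphabet and for one positive and one negative example. In contrast, it is decidable whether Sprout identifies a given regular ω-language in the limit, and this problem is EXPSPACE-complete. The automaton to which Sprout converges has at most doubly exponential size. There are deterministic Büchi languages for which this size is reached and doubly exponential data is necessary. All results hold for Büchi, generalized Büchi, parity and Rabin acceptance.

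## 1 Introduction

The RPNI algorithm [14] infers a DFA from positive and negative examples by greedily merging states. Its behavior in the limit is simple: for every regular language, a sample of polynomial size makes it return the minimal DFA. On infinite words a deterministic automaton may need several states with the same residual language. A greedy learner can then make choices that contradict no example but force it to create more states later.

Bohn and Löding [5] extended RPNI to ω-automata. Their algorithm Sprout inserts one transition at a time. It chooses the first target for which some acceptance condition still fits the sample, and it creates a new state only if there is no such target. They prove that Sprout learns all languages with an informative right congruence from polynomial data, a class also treated in [2]. They exhibit further languages that it learns and one that it does not learn. They also give a finite sample on which the insertion process never ends, and therefore add a threshold.

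Later work obtained completeness by designing other learners, for deterministic Büchi automata [6], deterministic parity automata [7], families of DFAs [4] and history-deterministic co-Büchi automata [13]. The learners in [6, 7] keep greedy insertion as a subroutine. For Sprout itself, we know of no description of the learned class beyond the sufficient condition and the examples in [5], and of no bound on the automata it converges to.

We first ask whether the threshold could be chosen so that it only interrupts runs that would never end. No computable threshold has this property. Two periodic examples suffice to make the insertion process evaluate a functionally recursive group, and the word problem of such groups is undecidable [3].

We then ask whether one can tell from an automaton for $L$ if Sprout identifies $L$. This amounts to a termination problem for the same process, now run on the infinite sample of all ultimately periodic words. With this sample, termination becomes decidable. Although the process may insert transitions into very old states, at any moment only exponentially many of them will ever be used as a target again. This yields a doubly exponential size bound and an EXPSPACE algorithm. Both are optimal, because the choice among old states can serve as a memory with exponentially many cells. In particular, Sprout does not need only polynomial data on every language that it learns.

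Several tools come from earlier work. Both reductions create conflicts by repeating a closed walk, as in [5, Proposition 10]. Our decompositions of loops follow [8, 9], and the argument for Büchi conditions in Appendix C.3 is in the spirit of [12]. The bound on future targets uses the iteration behind the Streett emptiness test [10]. Computing least words of an NFA in small space goes back to [1].

Section 2 fixes notation. Section 3 treats finite samples, and Sections 4 and 5 give the upper and lower bounds for identification. The longer proofs are in the appendix.

## 2 Preliminaries

Alphabets are ordered and have at least two letters. A *transition system* $\mathcal T$ is deterministic, may be partial, and has an initial state from which all states are reachable. We write $q\cdot u$ for the state reached from $q$ on $u$. A *loop* is the set of transitions of a nonempty closed walk. An *SCC* is a maximal strongly connected subgraph with at least one edge.

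Acceptance refers to the *infinity set* of a run, the set $X$ of transitions taken infinitely often. A Büchi condition $F$ requires that $X$ meets $F$, and a generalized Büchi condition that $X$ meets each of several sets. A parity condition requires the least priority in $X$ to be even. A Rabin condition requires that $X$ avoids $E$ and meets $F$ for one of its pairs $(E,F)$. Throughout, $\Omega$ is any of these four types. A Büchi condition is a special case of each. The *size* of an automaton is its number of transitions plus its number of sets, priorities or pairs.

A *sample* $S=(S_+,S_-)$ consists of disjoint sets of ultimately periodic words. A word $uaw$ *escapes* from $p$ if $u$ leads to $p$ and $p\cdot a$ is undefined. Its *escape prefix* is $ua$ and its *exit string* is $aw$. Following [5], $\mathcal T$ is *consistent* with $S$ if

- some $\Omega$-condition correctly classifies all examples that have an infinite run, and
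- no positive and negative example escape from the same state with the same exit string.

Sprout starts with one state $\varepsilon$ and no transitions. While some positive example escapes, it takes the length-lexicographically least escape prefix $ua$ of such an example. Let $p$ be the state reached by $u$. The states, which are words, are tried in length-lexicographic order as the value of $p\cdot a$, and the first consistent choice is kept. If there is none, the target is a new state $pa$. At the end, an acceptance condition is computed from the infinity sets of the examples.

If $|u|$ exceeds a threshold, the loop is interrupted and the remaining positive examples are accommodated by additional states. The threshold is monotone in the sample and can be made arbitrarily large by adding an example. With it, Sprout runs in polynomial time [5, Proposition 8]. We write $\mathsf{Sprout}^\infty$ for the algorithm without the threshold.

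For regular $L\subseteq\Sigma^\omega$, let $S(L)$ be the infinite sample of all ultimately periodic words, classified by $L$. Sprout *identifies* $L$ if there is a finite *characteristic sample* $S_L\subseteq S(L)$ such that it returns the same automaton for $L$ on all finite $S$ with $S_L\subseteq S\subseteq S(L)$. This is the notion of [11] in the form used in [7]. The definition in [5] allows the automaton for $L$ to vary with $S$. Our upper bounds concern the former notion, and our lower bounds hold for both (Remark 15).

## 3 Termination on finite samples

A *functionally recursive group* is given by a finite set $G$ of generators, closed under inverses, that act on words over $\{1,\dots,K-1\}$ by
$$(iw)\cdot g=\sigma_g(i)\,(w\cdot g|_i).$$
Here $\sigma_g$ is a permutation and $g|_i\in G^*$.

**Theorem 1** (Bartholdi, Mitrofanov [3, Theorem A″]). *There is a functionally recursive group for which it is undecidable whether a given $e\in G^+$ acts as the identity.*

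Fix this group. Put $\sigma_g(0)=0$ and $g|_0=\varepsilon$, and let $G$ act on $\mathbb N$ by $0\cdot g=0$ and
$$(Kt+i)\cdot g=K(t\cdot g|_i)+\sigma_g(i).\tag{1}$$
This is the original action on the base-$K$ digits below the lowest zero digit. It preserves the number of digits, and $e$ acts trivially on $\mathbb N$ if and only if it does on words.

**The sample.** We view an example as a program that is repeated forever. Its *instructions* are finite words. The *block* for words $w_0,\dots,w_{M-1}$ uses fresh letters $p_0,\dots,p_{M-1}$. For $j=0,\dots,M-1$ in turn, it contains the instruction $w_jp_jd$, followed by the instructions $w_jp_{j'}$ for all $j'\ne j$. Given $e\in G^+$, the program consists of

1. the one-letter instructions $c_0$ and $g$, for all $g\in G$;
2. the block with $M=K^2$ and $w_{Kj+i}=c_jc_i$, for $0\le i,j<K$;
3. for each $g\in G$, the block with $M=K$ and $w_j=(g|_i)^{-1}c_i\,g$, where $\sigma_g(i)=j$;
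4. the *test* $ee$;
5. the instruction $sds$.

Let $u_1,\dots,u_k$ be these instructions, and put $v=z_1u_1\cdots z_ku_k$ with fresh *markers* $z_1,\dots,z_k$. Obtain $v'$ from $v$ by replacing the test with $e$. The sample is $S_e=(\{v^\omega\},\{v'^\omega\})$. Its alphabet does not depend on $e$. We order it so that $p_0<c_0<\dots<c_{K-1}$ for the letter $p_0$ of item 2.

We number states in order of creation by $-1,0,1,\dots$, and number the *rounds*, that is, the repetitions of $v$, in the same way. The intended transitions are as follows. State $-1$ has a self-loop on every non-marker letter except $s$, and $(-1)\cdot s=0$. For $y\ge0$, generators act by (1), and
$$y\cdot s=y+1,\qquad y\cdot d=y-1,\qquad y\cdot c_i=Ky+i,\qquad (My+j')\cdot p_j=y+[j=j'],\tag{2}$$
where $0\le j'<M$ and $M$ belongs to the block of $p_j$. In every block we then have $t\cdot w_j=Mt+j$ for $t\ge0$.

**Lemma 2.** *Suppose that $e$ fixes $0,\dots,t-1$. Until the test of round $t$ has been read, $\mathsf{Sprout}^\infty$ on $S_e$ inserts only intended transitions on non-marker letters. In each round $t'$ of this period, every marker leads both examples to state $t'$.*

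*Proof (sketch).* If a transition makes the examples rejoin their earlier runs, they get the same infinity set. So each transition receives the least target that avoids this, and the instructions are designed to make it the intended one. The full proof is in Appendix A. ∎

**Theorem 3.** *There is a fixed alphabet over which it is undecidable whether $\mathsf{Sprout}^\infty$ terminates on a sample with one positive and one negative periodic word.*

*Proof.* If $e$ acts trivially, Lemma 2 shows that the run never ends. Otherwise let $t$ be the least number moved by $e$. After the test of round $t$, the positive example is in $t\cdot ee$ and the negative one in $t\cdot e$. These states are distinct and at least $t$, whereas the next marker $z_k$ is defined only below $t$.

The algorithm now tries $-1$ as the target of $z_k$ at $t\cdot ee$. The positive example then rejoins its run from round $-1$ and has an infinite run. The negative example still escapes. The condition that accepts everything is consistent, so the transition is kept and the algorithm stops. Theorem 1 gives the claim. ∎

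**Corollary 4.** *Every computable threshold interrupts some run that would have terminated.*

*Proof.* The chosen escape prefixes strictly increase, so an infinite run exceeds every threshold. A computable threshold that interrupted only infinite runs would decide termination. ∎

## 4 Identification in the limit

Let $L$ be given by a complete deterministic $\Omega$-automaton $\mathcal A$ with $n$ states and size $N$. The *ideal run* is the run of $\mathsf{Sprout}^\infty$ on $S(L)$. The transition systems it passes through are its *stages*. From now on, consistency refers to $S(L)$.

**Proposition 5.** *Sprout identifies $L$ if and only if the ideal run is finite. In this case it converges to an automaton on the last stage.*

*Proof.* For each $i$ there is a finite $S_i\subseteq S(L)$ that forces the first $i$ steps of the ideal run on all finite samples between $S_i$ and $S(L)$. It contains a word that makes the threshold large enough and a positive word for each escape prefix used. For each rejected target it contains either two examples with conflicting exit strings, or one example for each combination of sign and infinity set that occurs. Accepted targets remain consistent on subsamples of $S(L)$.

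If the ideal run is infinite, every sample can thus be extended to produce arbitrarily large outputs. If it is finite, force all its steps and add an example for every loop of the last stage. No word of $L$ escapes this stage, and the computed condition classifies all its loops correctly. The output recognizes $L$ and no longer depends on the sample. ∎

**The shape of the ideal run.** Call $\mathcal T$ *labeled* if all words $u$ that lead to a state $q$ have the same residual $\lambda(q)=u^{-1}L$. Its *product* $P(\mathcal T)$ with $\mathcal A$ has as vertices all pairs $(q,s)$ such that $\mathcal A$ accepts $\lambda(q)$ from $s$. A condition on $\mathcal T$ is *correct* if it agrees with the condition of $\mathcal A$ on every closed walk of $P(\mathcal T)$.

A system is consistent if and only if it is labeled and has a correct $\Omega$-condition. Indeed, distinct residuals are separated by an ultimately periodic word. If they share a state, this gives two examples of opposite sign with the same exit string at the same state, or with the same infinity set. In a labeled system exit strings cause no conflict, and the periods of the examples with infinite runs correspond to the closed walks of the product.

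A *breadth-first system* is a labeled system with states $0,1,\dots$ of the following form. Its *slots* are the pairs $(p,a)$ with $a^{-1}\lambda(p)\neq\emptyset$, ordered lexicographically. An initial segment of the slots is filled, each with an earlier created state or the next unused number. The sequence of these targets is the *code* of the system. The system is *finished* if all slots are filled.

**Lemma 6.** *Every stage is a consistent breadth-first system. While the slots of $p$ are being filled, the states above $p$ have distinct residuals, so every transition $(p,a,q)$ satisfies $q\le p+n$. At the first position where the code of the ideal run differs from that of another consistent breadth-first system, the former is smaller.*

*Proof.* Suppose a transition respects residuals and leads to a state without outgoing transitions. It lies on no closed walk, so it preserves consistency. Hence all stages are consistent.

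The least escape prefix at a slot $(p,a)$ is the least access word of $p$ followed by $a$. Since the chosen prefixes increase, the name of each state is and remains its least access word. So states are created in the order of their names, and slots are filled in order.

A state above $p$ has no outgoing transitions. By the first observation, no further state with its residual is created while $p$ is processed. The last claim restates the greedy rule. ∎

**Bounding the dependence on the past.** The number of sets or pairs used by Sprout is not restricted in advance. The bound $q\le p+n$ shows that few are needed.

**Lemma 7.** *Every stage has a correct $\Omega$-condition with $N^{O(1)}$ sets, priorities or pairs.*

In a given stage, call a state $q<x$ *live at $x$* if it is the target of a transition from a state $p\ge x$.

**Lemma 8.** *In every stage, at most $2^{N^{O(1)}}$ states are live at any $x$.*

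**Theorem 9.** *If Sprout identifies $L$, it converges to an automaton with at most $2^{2^{N^{O(1)}}}$ states. Whether Sprout identifies $L$ can be decided in exponential space.*

*Proof (sketch).* By Lemmas 7 and 8, the part below $x$ affects the rest of the system only through a description of exponential length. If two values of $x$ have the same description, their continuations can be exchanged. Both are lexicographically least, so they are equal, which is impossible in a finite run. The same descriptions give a doubly exponential NFA whose least word is the code of the ideal run. Appendix B proves the two lemmas and the theorem. ∎

## 5 Lower bounds

A *queue machine* has finitely many control states, including an initial and a halting one, a step function $f$, and a number $\ell$ given in unary. Put $R=2^\ell$. The computation is
$$(z_{\tau+1},v_{\tau+1})=f(z_\tau,v_{\tau-R}),$$
where $z_0$ is initial, the $v_\tau$ are bits, and $v_\tau=0$ for $\tau\le0$. The machine halts if some $z_\tau$ is the halting state.

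The last $R+1$ bits form a circular tape, on which one sweep can simulate one step of a Turing machine. So halting is EXPSPACE-hard, and machines of size polynomial in $\ell$ can halt after $2^{2^{\Omega(\ell)}}$ steps. We construct a language whose ideal run performs the computation of a given machine.

**Signals.** The *address* of $\tau$ is $\tau\bmod R$, with bits $\alpha_1,\dots,\alpha_\ell$. The *facts* about $\tau$ are "true", $\alpha_i=\beta$, $\tau\ge R$, $\tau<R$, $z_\tau=z$ and $v_\tau=\beta$. A *signal* is one of the following functions $\mathbb N\to\{0,1\}$.

- For a fact $\varphi$ and $k\in\{1,2,3\}$, the signal $\langle\varphi\rangle_k$ is 1 exactly at the times $3\tau+k$ such that $\varphi$ holds for $\tau\geq 0$.
- The *answer* $r_\beta$ is 1 exactly at the times $3\tau+3$ with $\tau\ge R$ and $v_{\tau-R}=\beta$.

We abbreviate $\langle\varphi\rangle=\langle\varphi\rangle_3$, $h_k=\langle\text{true}\rangle_k$ and $x=\langle z_\tau\text{ is halting}\rangle_1$. The time $3\tau+3$ is *cell* $\tau$, and it is *active* if $\tau\ge R$. The *phase* of $t$ is $t\bmod 3$.

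A *term* is a set $a$ of signals, with $a(t)=1$ if and only if $t\ge1$ and $g(t-1)=1$ for all $g\in a$. We also use the empty term $o$ and a special term $\iota$ that is 1 only at time 1.

Each signal other than an answer is a disjunction of polynomially many terms. For $\langle\varphi\rangle_2$ and $\langle\varphi\rangle_3$ one term suffices. For $\langle\varphi\rangle_1$, include $\iota$ if $\varphi$ holds for $0$, and express $\varphi$ for $\tau+1$ by the facts and answers at cell $\tau$, using $f$ and binary increment. Fix these disjunctions.

**The intended system.** Signals and terms are used as letters. Further letters are $b,c,d$, the *links* and the *returns* $y_j$, the last two kinds being introduced below. The order of letters is
$$\text{returns}<\text{terms}<x<d<\text{links}<b<\text{other signals except answers}<c<\text{answers}.$$
The infinite system $\mathcal T^*$ has state set $\mathbb N$. Links and returns are self-loops. For signals $g$ and terms $a$,
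$$t\cdot b=t\cdot d=t+1,\qquad t\cdot g=t+g(t),\qquad t\cdot a=t-a(t).$$
Finally, $t\cdot c=t-3R$ if $t$ is active, which we call a *jump*, and $t\cdot c=t$ otherwise.

**The language.** Let $J=(bbb)^+$ and $O=\langle\alpha_1=1\rangle\cdots\langle\alpha_\ell=1\rangle$. The following *patterns* will label closed walks when a target is chosen too small.

| No. | Patterns | Range |
|---|---|---|
| 1 | $b$ | |
| 2 | $b\,a\,b^+$ | terms $a$ |
| 3 | $b\,a\,g$ | terms $a\neq\iota$ and $g\in a$ |
| 4 | $b\,b\,\iota\,o$ | |
| 5 | $b\,g\,a$ | terms $a$ in the disjunction for $g$ |
| 6 | $\langle\tau\ge R\rangle\,c\,b^+$ | |
| 7a | $c\,h_2\,b\,b\,J$ | |
| 7b | $c\,h_3\,h_2\,J$ | |
| 8 | $c\,\langle\alpha_i=\beta\rangle\,J\,\langle\alpha_i=1-\beta\rangle$ | all $i,\beta$ |
| 9 | $cJOJO$ and $cJOJOJ$ | |
| 10 | $r_\beta\,c\,\langle v_\tau=1-\beta\rangle\,J$ | both $\beta$ |

We combine them into a partial deterministic system $\mathcal B$, whose states we denote by $0,\dots,n$. It contains a *chain* $0\to1\to\dots\to n$. The chain first reads $x\,b\,\pi_0$, where $\pi_0$ is a link. Then, for each pattern, it reads a *funnel* followed by the pattern, with each iterated part read once. The funnel is $h_2h_3b$ for 7a and $h_2h_3$ otherwise.

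Each iterated part and each whole pattern gets an edge from its last state back to its first, labeled by a fresh *closing link*. The remaining edges are
$$0\xrightarrow{\ \sigma\ }1\ \ (\sigma\in\Pi),\qquad 0,1\xrightarrow{\ d\ }0,\qquad 2,j\xrightarrow{\ y_j\ }0\ \ (2\le j\le n),$$
where $\Pi$ consists of $b$, all links and all signals. Let
$$L=\{w:\text{no suffix of }w\text{ labels an infinite path in }\mathcal B\}.$$

**Lemma 10.** *$L$ has a deterministic Büchi automaton with $n+2$ states.*

*Proof.* Add a state $*$ to $\mathcal B$ and make all missing transitions accepting. They lead to $0$ on $d$ and on returns, to the target of the corresponding back edge on a closing link, and to $*$ otherwise. A rejected word eventually follows $\mathcal B$.

Conversely, suppose a suffix of $w$ labels an infinite path in $\mathcal B$. After its first letter, this path eventually takes an edge that does not go forward. If its label is $d$ or a return, the automaton joins the path at $0$. Otherwise it is the back edge of a closing link, and the previous letter was neither $d$ nor a return. The automaton is then not in $0$, so it again joins the path. Hence $w$ is rejected. ∎

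Call a closed walk with label $u$ *negative* if $u^\omega\notin L$, that is, if a power of $u$ labels a closed walk of $\mathcal B$. Let $m$ be the least time with $x(m)=1$, and $m=\infty$ if the machine does not halt. The next three lemmas are proved in Appendix C.

**Lemma 11.** *$\mathcal T^*$ has no negative closed walk.*

**Lemma 12.** *All transitions that the ideal run inserts before the slot $(m,d)$ are those of $\mathcal T^*$.*

Below $m$, the self-loop on $x$ forces $d$ to move forward. At $m$ this self-loop is absent, and the run changes its behavior.

**Lemma 13.** *If $m<\infty$, the ideal run builds a copy of $\mathcal B$ on the states $m,\dots,m+n$ and is finite.*

**Theorem 14.** *For each $\Omega$, it is EXPSPACE-complete whether Sprout identifies the language of a given deterministic $\Omega$-automaton. Hardness holds for prefix-independent languages given by Büchi automata. There is a family of such automata, of sizes $N\to\infty$, whose languages Sprout identifies, but for which the resulting automaton and every characteristic sample have size $2^{2^{N^{\Omega(1)}}}$.*

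*Proof.* Membership is Theorem 9. The automaton of Lemma 10 is computable in polynomial time. By Lemmas 12 and 13, the ideal run is finite if and only if the machine halts, and it then has more than $m$ states. Apply Proposition 5. The bound on samples follows because Sprout runs in polynomial time. ∎

**Remark 15.** The lower bounds also hold for the definition in [5]. Add a letter $\#$ and consider $L'=L\cup\Sigma^*\#^\omega$. Its ideal run is that of $L$ with one more state, for the residual $\{\#^\omega\}$. So $L'$ is identified if the machine halts.

Conversely, suppose that all finite extensions of $S'$ within $S(L')$ yield automata for $L'$. Run Sprout on $S'\cup S_i$, with $S_i$ as in Proposition 5 for $L$. Since the output is correct, all intermediate systems respect residuals, so on $\Sigma$ the run makes the first $i$ ideal steps for $L$. Each resulting state needs a $\#$-transition, and hence a positive example that reads its first $\#$ there. Thus $S'$ has at least as many words as any stage for $L$ has states.

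## 6 Conclusion

Termination of the greedy process behind Sprout is undecidable on two examples and EXPSPACE-complete on the full sample of a regular language. The full sample makes the process complete each state before moving on. A finite sample can leave unboundedly many states incomplete, and these can carry an arbitrary computation.

Our EXPSPACE reduction uses an alphabet that grows with the input, and we have not determined the complexity over a fixed alphabet. We also leave open whether learnability is decidable when the output must be correct but need not converge.

## References

1. C. Àlvarez, B. Jenner. A very hard log-space counting class. *Theoret. Comput. Sci.* 107(1):3–30, 1993.
2. D. Angluin, D. Fisman, Y. Shoval. Polynomial identification of ω-automata. *TACAS*, 2020.
3. L. Bartholdi, I. Mitrofanov. The word and order problems for self-similar and automata groups. *Groups Geom. Dyn.* 14, 2020. Numbering as in arXiv:1710.10109.
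4. L. Bohn, Y. Li, C. Löding, S. Schewe. Saturation problems for families of automata. *ICALP*, 2025.
5. L. Bohn, C. Löding. Constructing deterministic ω-automata from examples by an extension of the RPNI algorithm. *MFCS*, 2021.
6. L. Bohn, C. Löding. Passive learning of deterministic Büchi automata by combinations of DFAs. *ICALP*, 2022.
7. L. Bohn, C. Löding. Constructing deterministic parity automata from positive and negative examples. *TheoretiCS* 3, 2024.
8. O. Carton, R. Maceiras. Computing the Rabin index of a parity automaton. *RAIRO Theor. Inform. Appl.* 33(6), 1999.
9. A. Casares, T. Colcombet, N. Fijalkow. Optimal transformations of games and automata using Muller conditions. *ICALP*, 2021.
10. E. A. Emerson, C.-L. Lei. Modalities for model checking: branching time logic strikes back. *Sci. Comput. Program.* 8(3), 1987.
11. E. M. Gold. Language identification in the limit. *Information and Control* 10(5), 1967.
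12. S. C. Krishnan, A. Puri, R. K. Brayton. Deterministic ω automata vis-a-vis deterministic Büchi automata. *ISAAC*, 1994.
13. C. Löding, I. Walukiewicz. Minimal history-deterministic co-Büchi automata: congruences and passive learning. arXiv:2505.14304, 2025.
14. J. Oncina, P. García. Inferring regular languages in polynomial updated time. In *Pattern Recognition and Image Analysis*, World Scientific, 1992.

## A Termination on finite samples: Full proof of Lemma 2

We use induction on the insertions. In the period considered, both examples escape at the transition being inserted, at the same place of the program. Their runs differ only in that, at each completed test, one traverses a closed walk labeled $e$ twice and the other once.

**The choice of a target.** Consider an instruction $u$ or the marker preceding it. Let $U$ be the set of states at which the marker following $u$ is defined. In round $t$ we have $U=\{y\cdot u:-1\le y<t\}$, with $-1$ added for the last instruction. Call a candidate target *blocked* if, with that choice, the rest of $u$ can be read and leads into $U$.

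With a blocked target, both examples rejoin their earlier runs and return to the new transition. They get the same infinity set, so the target is rejected. With any other target both escape. They have no common suffix, since their tests differ in length. So the least unblocked state is chosen.

Under the intended transitions, $y\mapsto y\cdot u$ is injective for every instruction, and $y\cdot sds=y+1\neq-1$. Hence the intended target is never blocked. It remains to show that all smaller states are blocked. For a marker in round $t$ this holds because each $y<t$ was the start of the same instruction in round $y$.

**Round $-1$.** Before the last instruction, $U$ is empty and all letters get self-loops. For $sds$ we have $U=\{-1\}$, so an $s$-loop is blocked and state $0$ is created. Then $0\cdot d=-1$.

**Round $t\ge0$.** At the start of the round, the non-marker transitions present at nonnegative states are exactly the following: $c_i$ below $Kt$, each $p_j$ below $Mt$, $s$ below $t$, $d$ up to $t$, and the generator transitions with targets below $Kt$.

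For $t\ge1$, every number with at most as many digits as $t$ is below $Kt$. So all $c_i$ and all generators are defined on these numbers, and item 1 inserts no non-marker transition. For $t=0$, the target $-1$ is blocked, and item 1 inserts self-loops at $0$.

In a block, all instructions have $U=\{-1,\dots,t-1\}$. In $w_jp_jd$, all transitions before the last letter of $w_j$ are present. For $t\ge1$ this was just shown. For $t=0$ they are supplied by item 1 and by the earlier instructions beginning with $c_0c_i$. The remaining transitions, if missing, are inserted as follows.

- For the last letter of $w_j$, every $y<Mt+j$ is blocked, because $y\cdot p_j$ is defined and at most $t$. The target is $Mt+j$.
- For $p_j$, every $y\le t$ is blocked because $y\cdot d\in U$. The target is $t+1$.
- For $d$ at $t+1$, and for $p_{j'}$ in $w_jp_{j'}$, every $y<t$ is blocked. The target is $t$.

The test meets no missing transition. For $sds$ we have $U=\{-1,\dots,t\}$. Every $y\le t$ is blocked as the value of $t\cdot s$, since $y\cdot ds\in U$, so the target is $t+1$. This establishes the description for round $t+1$.

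Finally, the numbering agrees with the order of names. States $-1,0,1,2,\dots,K-1$ are named $\varepsilon,s,sp_0,sc_2,\dots,sc_{K-1}$. Every later state $Ky+i$ is created in item 2 as the $c_i$-successor of $y$. ∎

## B Identification in the limit

For a stage $\mathcal T$, let $W_x$ be the set of product vertices $(q,s)$ with $x\le q<x+n$. We have $|W_x|\le n^2$. By Lemma 6, a walk from below $x$ first reaches a state $\ge x$ in $W_x$.

### B.1 Full proof of Lemma 7

Fix a correct $\Omega$-condition, and call loops positive or negative accordingly. We use three observations.

*Lifts.* For a loop $X$, restrict $P(\mathcal T)$ to the states and transitions of $X$. Since $\mathcal A$ is complete, every bottom SCC projects onto $X$. Call it a *lift* of $X$. It satisfies the condition of $\mathcal A$ if and only if $X$ is positive, and it contains a lift of every subloop of $X$. A descending chain of loops with alternating signs therefore gives a strictly descending chain of nonempty transition sets of $\mathcal A$. Its length is at most $N$.

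*Colors.* Any family of vertex-disjoint strongly connected subgraphs of $P(\mathcal T)$ can be colored with $n^2$ colors so that members of equal color have state-disjoint projections. To see this, associate with each member the interval from its least to its greatest state. A member whose interval contains $x$ meets $W_x$. So each point lies in at most $n^2$ intervals, and the interval graph is $n^2$-colorable.

*Cores.* Let $\operatorname{core}(X)$ consist of the transitions of $X$ that lie on no subloop of the opposite sign. Every SCC of $X\setminus\operatorname{core}(X)$ is a union of loops of the opposite sign. It has that sign if the condition is a parity condition, or if it is a Rabin condition and $X$ is positive.

For Büchi conditions there is nothing to prove.

**Parity.** In round $r=1,2,\dots$, remove the core of every remaining SCC $X$. Give it priority $2r$ if $X$ is positive and $2r+1$ otherwise. After $N$ rounds no loop remains, and the other transitions get priority $2N+2$. When a loop first loses a transition, it lies in one such $X$ and meets its core. So it has the sign of $X$ and is classified correctly.

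**Generalized Büchi.** For each set $F_i$ of $\mathcal A$, color the SCCs of the product without the $F_i$-edges. For each $i$ and color, take as a set the complement of the union of their projections. A negative loop has a lift in one of these SCCs, so it avoids one of the new sets. A loop avoiding a new set lies in a single projection. This projection is negative, and hence so is the loop.

**Rabin.** For each pair $(E_i,F_i)$ of $\mathcal A$, let $\mathcal K_{i,1}$ consist of those SCCs of the product without the $E_i$-edges that contain an $F_i$-edge. Obtain $\mathcal K_{i,r+1}$ by deleting from each member of $\mathcal K_{i,r}$ the edges over the core of its projection, and keeping the resulting SCCs that contain an $F_i$-edge. All projections are positive, and between successive ones lies a negative loop. So $\mathcal K_{i,r}$ is empty for $r>N$.

Color each family. For each $i$, $r$ and color, form the pair whose first set is the complement of the union of the projections and whose second set is the union of their cores. A loop satisfying this pair lies in one projection and meets its core, so it is positive. Conversely, a lift of a positive loop satisfies some $(E_i,F_i)$. Take the largest $r$ for which it lies in a member of $\mathcal K_{i,r}$. The loop meets the corresponding core and satisfies the corresponding pair. ∎

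### B.2 Full proof of Lemma 8

Fix a condition from Lemma 7, and write Büchi and parity conditions as Rabin conditions. Give each product edge one *mark* for every acceptance set of $\mathcal T$ or $\mathcal A$ that contains it. Add a mark $\top$ carried by all edges and a mark $\bot$ carried by none. There are $N^{O(1)}$ marks. A closed walk is *good* if the two conditions agree on it, which depends only on its set of marks.

Goodness is a conjunction of $N^{O(1)}$ *clauses*, each a disjunction of expressions $f\wedge\neg e$ with marks $f,e$. Indeed, an implication $\varphi\Rightarrow\psi$ between Rabin conditions gives the clause $(\top\wedge\neg f)\vee(e\wedge\neg\bot)\vee\psi$ for each disjunct $f\wedge\neg e$ of $\varphi$. An implication $\bigwedge_if_i\Rightarrow\bigwedge_jg_j$ gives the clause $\bigvee_i(\top\wedge\neg f_i)\vee(g_j\wedge\neg\bot)$ for each $j$.

Fix $x$. For each $w\in W_x$ and each clause, define sets of marks $D_0=\emptyset,D_1,\dots$ as follows. Let $M_r$ be the set of all marks on closed walks through $w$ that avoid $D_r$. Stop if $M_r$ is empty. Otherwise a single closed walk has exactly these marks, so $M_r$ satisfies a disjunct $f_r\wedge\neg e_r$ of the clause. Put $D_{r+1}=D_r\cup\{f_r\}$. The sets grow strictly, so the family $\mathcal D$ of all sets obtained has size $N^{O(1)}$.

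For $q<x$, let $\mathcal M_x(q,s,w)$ be the family of mark sets of walks from $(q,s)$ to $w\in W_x$ that stay below $x$ until their last vertex. The *signature* of $q$ consists of $\lambda(q)$ and, for all $s$, $w$ and $D\in\mathcal D$, the union of those members of $\mathcal M_x(q,s,w)$ that avoid $D$. There are $2^{N^{O(1)}}$ signatures. We show that a live state is the least state with its signature.

Suppose that $q<q'<x$ have the same signature and that $(p,a,q')$ is a transition with $p\ge x$. Redirect it to $q$, keeping its marks. We claim that all closed walks of the new product are good.

Let $Z$ be a closed walk that uses a redirected edge. It passes through some $w\in W_x$. Suppose $Z$ avoids $D\in\mathcal D$ and carries a mark $\gamma$. After each redirected edge, $Z$ goes from some $(q,s)$ to its next vertex in $W_x$. By equality of signatures, this piece can be replaced by one from $(q',s)$ to the same vertex that avoids $D$, and that carries $\gamma$ if the original piece did. So $\gamma$ also occurs on a closed walk through $w$ avoiding $D$ in the original product.

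Given a clause, take the largest $r$ such that $Z$ avoids $D_r$ in the sequence for $w$ and this clause. By the previous paragraph, all marks of $Z$ lie in $M_r$. Thus $M_r\neq\emptyset$, and $Z$ avoids $e_r$. By maximality of $r$, it carries $f_r$. So $Z$ satisfies every clause.

The redirected system is therefore consistent, and so is its part up to the slot $(p,a)$. But then the ideal run would not have chosen $q'$. ∎

### B.3 Full proof of Theorem 9

The case $L=\emptyset$ is trivial. Otherwise every state has at least one slot.

**Size.** Let $\mathcal T$ be the last stage of a finite ideal run, with marks as above. For a state $x$, list in order the states live at $x$, followed by the states $\ge x$ that exist when the processing of $x$ begins. The *interface* at $x$ records the lengths of these two lists, their residuals, and the families $\mathcal M_x(q,s,w)$ for live $q$. States are referred to by their positions in the lists. By Lemma 8 there are $2^{2^{N^{O(1)}}}$ interfaces.

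The *tail* at $x$ is the part of the code that belongs to the slots of states $\ge x$. In it we renumber the live states and the states $\geq x$ consecutively, preserving their order.

Suppose that $x\ne x'$ have the same interface. Keep the transitions leaving states below $x$, and continue with the tail at $x'$, including its marks. This gives a finished breadth-first system. A closed walk in its product that stays below $x$ is good. In any other closed walk, replace each excursion below $x$ by an excursion below $x'$ with corresponding endpoints and the same marks. The result is a closed walk of $P(\mathcal T)$, which is good. So the new system is consistent.

By Lemma 6, the tail at $x$ is smaller than the tail at $x'$ at their first difference. By symmetry it is also larger, so there is no such position. Since both tails finish their systems, they are equal. This is impossible, because they have different lengths. Hence all interfaces are distinct, which proves the size bound.

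**Algorithm.** Let $H=2^{2^{N^{O(1)}}}$ be a power of two exceeding the resulting bound on the number of steps. We define an NFA that reads codes with entries at most $H$. It reads a padding symbol exactly when the system is finished.

A state of the NFA stores the current slot $(p,a)$ and a set of *retained* states with their numbers and residuals. These are all states $\ge p$, of which at most $n+1$ are allowed, and at most as many states below $p$ as the bound of Lemma 8. For any two product vertices over retained states, it also stores the mark sets of all nonempty walks between them.

On reading a target, the NFA checks that it is retained with the right residual or is the next unused number. It guesses the acceptance label of the transition within the bound of Lemma 7, updates the table, and checks that all recorded closed walks are good. When $p$ increases, it guesses which old states to forget. Every new walk decomposes into old walks and new edges at retained vertices, so the update is exact and every new closed walk is checked. States have exponentially long descriptions, and transitions can be tested in exponential space.

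Every word that the NFA can read is a possibly padded code of a consistent breadth-first system. It can read the ideal code, padded or truncated to length $H$, by retaining the live states. By Lemma 6, this is its least readable word of length $H$. The ideal run is finite if and only if this word ends in padding.

For NFA states $\alpha,\beta$, let $w_j(\alpha,\beta)$ be the least word of length $2^j$ leading from $\alpha$ to $\beta$. Its existence is tested by Savitch's recursion. To compare two such words, find a best midpoint for each by running through all candidates and comparing halves recursively, and then compare their halves. Each of the $\log H$ levels stores a constant number of NFA states. The same procedure finds the best final state and then, by descending into second halves, the last letter. This uses exponential space. ∎

## C Lower bounds

The language $L$ is nonempty and is its only residual. So every pair $(p,a)$ is a slot, and by Lemma 6 transitions advance by at most one state. We use two facts.

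**(F1)** A system is inconsistent if a negative closed walk contains all transitions of a positive one. Indeed, $n+1$ repetitions of the positive walk have a label that $\mathcal B$ cannot read from any state. Inserting them into the negative walk changes its sign but not its set of transitions. In particular this applies to a negative closed walk containing a self-loop on a letter other than $d$, because $d$ is the only letter a power of which labels a closed walk of $\mathcal B$.

**(F2)** Adding a transition that lies on no negative closed walk preserves consistency. One adds it to all Büchi sets, gives it an even priority below all others, or gives it a Rabin pair of its own.

### C.1 Full proof of Lemma 11

First consider one pattern, ignoring links. In $\mathcal T^*$, every word of patterns 1–6 moves strictly forward, and none of its prefixes leads below the starting state. For 1 and 2 this is immediate. In 3, if $a$ moves back then $g$ moves forward. In 4, $\iota$ is read at a state $\ge2$. In 5, if $g$ does not move then neither does $a$. In 6, the letter $c$ is never read at an active state.

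A word of patterns 7–10 moves strictly forward unless it makes a jump. Let the *resting phase* be 2 for pattern 7a and 1 for the others. From the resting phase, a word of the pattern makes no jump and ends in the resting phase.

Suppose that a closed walk is labeled by a product of words of one of these patterns. It must contain a jump. For 7a and 7b, a jump leads to the resting phase, which is a contradiction. For 8–10, the phase changes only when a signal moves from phase 0 to phase 1. So the walk stays in phase 0 between the factors $J$, and no signal moves. This is impossible in each case.

- In pattern 8, the word before a jump ends at a cell with $\alpha_i=\beta$. The jump preserves the address, so $\langle\alpha_i=\beta\rangle$ moves.
- In pattern 9, each word passes two cells with address $0$ after $c$. It advances by more than $3R$, while a jump loses only $3R$.
- In pattern 10, $r_\beta$ does not move at the active cell $\tau$, so $v_{\tau-R}=1-\beta$. The signal after the jump then moves.

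A closed walk of $\mathcal B$ that avoids $0$ stays within one pattern. Up to links and rotation, its label is a power of $b$ or a product of words of that pattern. These have been excluded.

Any other closed walk of $\mathcal B$ is a sequence of excursions from $0$ to $0$. The excursions $d$ and $\sigma d$ with $\sigma\in\Pi$ move forward in $\mathcal T^*$. The others begin with $\sigma b$, which moves forward to a positive state. From a positive state, $h_2h_3$ always leads to phase 1. Thus each of the patterns 7–10 is entered in its resting phase, no jump occurs, and the excursion ends above its start. ∎

### C.2 Full proof of Lemma 12

By Lemma 11, the target prescribed by $\mathcal T^*$ is consistent. For a slot of state $t$, we exclude each smaller target $q$ by a negative closed walk with a self-loop as in (F1). By the order of letters, each walk below uses only the candidate and transitions already inserted. The closing link of a pattern supplies its self-loop.

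- **A return $y$, $q<t$.** Use $d^{\,t-1-q}\,x\,b\,y$ from $q$. It has an $x$-loop at $t-1$.
- **The letter $d$, $q\le t<m$.** Use $x\,d^{\,t-q+1}$ from $q$.
- **A letter $\sigma\in\Pi$, $q<t$.** Use $b\,y_2\,d^{\,t-q-1}\sigma$ from $q$. It labels a closed walk at state 1 of $\mathcal B$ and has a $y_2$-loop.
- **A letter of $\Pi$ with prescribed target $t+1$, $q=t$.** For $b$ use pattern 1, and for an answer use pattern 10. For another signal use pattern 5 from $t-1$, with a term that is 1 at $t$.
- **A term $a$.** For $q\le t-2$ use pattern 2 from $t-1$. For $q=t-1$ and $a(t)=0$, use pattern 3 from $t-1$ with a signal $g\in a$ such that $g(t-1)=0$. If $a=\iota$, use pattern 4 from $t-2$ instead.
- **The letter $c$ at an inactive state, $q<t$.** Use pattern 6.
- **The letter $c$ at an active state, $q<t-3R$.** If $q$ has phase 1 or 2, use 7a or 7b, respectively. If $q=0$ or $q$ is a cell with a different address, use pattern 8, where $\beta$ is bit $i$ of the address at $t$ and $\langle\alpha_i=\beta\rangle(q)=0$. Otherwise $q\le t-6R$. Then $(q,t]$ contains two cells with address $0$, and pattern 9 applies. ∎

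### C.3 Full proof of Lemma 13

By Lemma 12, state $m$ has self-loops on all returns, and $m\cdot x=m+1$. For $d$, targets below $m$ are excluded as before. A $d$-loop at $m$ creates only itself as a negative loop, so it is chosen.

For an edge $i\xrightarrow{\sigma}j$ of $\mathcal B$, call $(m+i,\sigma,m+j)$ a *copy transition*. We prove by induction on the insertions that

1. each slot of a copy transition is filled by that transition, and
2. all transitions on $d$ and on returns have targets at most $m$.

Negative closed walks, repeated if necessary, are the projections of closed walks in the product with $\mathcal B$. By (1), no edge of this product leaves the *diagonal* $\{(m+i,i):0\le i\le n\}$.

Call a candidate transition from $p>m$ *synchronizing* if it leads to $m$ on $d$ or a return, or if it leads to $m+j$ on a closing link whose back edge ends in $j$. A closed walk of the product that uses it enters the diagonal. For a link this holds because, by (2), no edge enters $(p,0)$. Hence:

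$(\ast)$ *Every negative closed walk through a synchronizing transition consists of copy transitions.*

By (F2), a synchronizing transition that is not a copy transition is consistent.

**Copy transitions are consistent.** A forward one leads to a state without outgoing transitions. Consider a backward one from $m+i$ with $i\ge1$. It is synchronizing. Let $C$ be the set of copy transitions present after its insertion. All closed walks in $C$ are negative, and by $(\ast)$ all new negative closed walks lie in $C$.

For generalized Büchi acceptance, put the new transition into all existing sets and add the complement of $C$ as a further set.

For the other three types, the union of two negative loops with a common state is negative. So the maximal negative loops of the old system are state-disjoint, and by (F1) all their subloops are negative. The one containing the $d$-loop at $m$ lifts to a closed walk through $(m,0)$, so it lies in $C$. It visits $m,\dots,m+i-1$, because each of these states has its copy transition back to $m$.

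Another maximal negative loop through $m+i$ would avoid $m+i-1$. It would then consist of self-loops at $m+i$. By (F1) these would be $d$-loops, contradicting (2). So all other maximal negative loops are state-disjoint from $C$. The transitions outside these loops and outside $C$ form a correct Büchi condition.

All synchronizing transitions are therefore consistent, which preserves (2).

**Smaller targets are inconsistent.** Consider the slot of $(m+i,\sigma,m+j)$ and a target $q<m+j$.

Suppose $q<m$. In the product we can go from $(q,j)$ to $(m,0)$. Use $x\,d^{\,m-q}$ if $j=0$, use $b\,y_2\,d^{\,m-q-1}$ if $j=1$, and use $y_j\,d^{\,m-q}$ if $j\ge2$. Following the chain and then $\sigma$ closes a negative walk with a self-loop, and (F1) applies.

Now let $q=m+j'$ with $0\le j'<j$, so that $j'\le i$. If $j=1$, the candidate is a $\sigma$-loop at $m$, and $\sigma d$ is negative. If $j\ge2$, then $q'=q\cdot y_j$ is already defined and at most $m$. Follow the chain from $m$ to $m+i$, read $\sigma y_j$, and, if $q'<m$, return by $x\,d^{\,m-q'}$. This closed walk $Z$ is negative. If $q'<m$ or $j'=0$, it contains a self-loop as in (F1). Otherwise it contains a positive closed walk:

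- If $j'\ne2$, take the chain from $m$ to $q$ followed by $y_j$. It is positive because $\mathcal B$ has no $y_j$-edge at $j'$.
- If $j'=2$, take the chain from $q$ to $m+i$ followed by $\sigma$. Its label contains $\pi_0$ but neither $d$ nor a return, and no closed walk of $\mathcal B$ has such a label.

So (F1) applies in all cases, which proves (1).

**Termination.** From a state above $m+n$, each closing link has a consistent synchronizing target, which is at most $m+n$. Together with (2), this shows that all transitions on $d$, returns and closing links have targets at most $m+n+1$. Every $n+1$ consecutive edges of $\mathcal B$ include such a letter. So negative closed walks visit only states up to $m+2n+1$.

This remains true after adding a transition with target $0$. By (F2), every slot of a state above $m+2n+1$ therefore receives the target $0$, and the ideal run is finite. ∎
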